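# THE LEAST TRIMMED SQUARES WITH MANY NONRANDOM REGRESSORS

Claude

*Autonomous unpublished manuscript*

## √n-consistency of linear contrasts

Every standardized linear contrast of the least trimmed squares estimator is shown to be $\sqrt n$-consistent and asymptotically normal for a class of deterministic designs of growing dimension. The standardized design must have bounded third moments in all directions and leverages $O(n^{-1/3}\log^{-4}n)$, which admits of the order of $n^{2/3}\log^{-4}n$ regressors. If the directional moments of some order above three are bounded, no separate condition on leverages or dimension is needed. The errors are i.i.d. with a symmetric unimodal density that is Lipschitz near the trimming point and is not constant up to that point. They need not have any moments.

*Keywords:* robust regression, least trimmed squares, $\sqrt n$-consistency, increasing dimension, fixed design

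*AMS Subject Classification:* 62J05, 62F35, 62F12

## INTRODUCTION AND NOTATIONS

Víšek [15] proved that the least trimmed squares estimator of Rousseeuw [11] is $\sqrt n$-consistent for a fixed number $p$ of nonrandom regressors with bounded fourth moments. When $p$ grows, the whole coefficient vector can be estimated only at the rate $\sqrt{p/n}$, but a single coefficient may still be estimable at the rate $n^{-1/2}$. We prove that least trimmed squares attains this rate for every deterministic design satisfying two explicit inequalities. They allow $p$ to be much larger than $\sqrt n$.

Consider the model
$$Y_i=x_i^T\beta^0+e_i,\qquad i=1,\dots,n,\tag{1}$$
where $p$, $x_i\in\mathbb R^p$ and $\beta^0$ may depend on $n$. Put $Q_n=n^{-1}\sum x_ix_i^T$. Fix $\alpha\in(0,1)$, let $h=\lfloor(1-\alpha)n\rfloor$, and define $u$ by $P(|e_1|>u)=\alpha$. Indicators are written $I\{\cdot\}$, and $\psi_v(y)=yI\{|y|\le v\}$.

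**Definition 1.** The least trimmed squares (LTS) estimator $\hat\beta$ is any measurable minimizer, over $\beta\in\mathbb R^p$, of the sum of the $h$ smallest numbers among $(Y_i-x_i^T\beta)^2$, $i\le n$.

**Assumptions $\mathcal A$.** *The errors are i.i.d., and their distribution function $F$ does not depend on $n$. It has a symmetric density $f$ that is nonincreasing on $(0,\infty)$ and Lipschitz in a neighbourhood of $u$. Moreover,*
$$\gamma:=1-\alpha-2uf(u)>0.\tag{2}$$

**Assumptions $\mathcal B$.** *The $x_i$ are nonrandom. There is a constant $K$ such that, for all large $n$, the matrix $Q_n$ is regular and*
$$\frac1n\sum_{i=1}^n|x_i^Tb|^3\le K(b^TQ_nb)^{3/2}\quad\text{for all }b\in\mathbb R^p,\tag{3}$$
$$\max_{i\le n}x_i^T(nQ_n)^{-1}x_i\le\ell:=Kn^{-1/3}\log^{-4}n.\tag{4}$$

Under these assumptions Theorem 1 shows that $\sqrt n\,\lambda^T(\hat\beta-\beta^0)/(\lambda^TQ_n^{-1}\lambda)^{1/2}$ is bounded in probability, and is asymptotically normal, for every sequence of nonzero vectors $\lambda$.

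**Remark 1.** Condition (2) says only that $f$ is not constant on $(0,u)$. Taking $b=Q_n^{-1}x_i$ in (3) bounds the leverages by $K^{2/3}n^{-1/3}$, so (4) adds only a logarithmic factor to (3). The same choice of $b$ shows that the single condition
$$\frac1n\sum_{i=1}^n|x_i^Tb|^q\le K'(b^TQ_nb)^{q/2}\quad\text{for all }b,\text{ with some fixed }q>3,\tag{5}$$
implies (4). It implies (3) by Hölder's inequality.

Condition (3) forces $p=O(n^{2/3})$, and $\mathcal B$ can be met whenever $p=O(n^{2/3}\log^{-4}n)$. For example, a typical realization of an $n\times p$ standard Gaussian matrix has $Q_n$ close to the identity, $\max\|x_i\|^2=O(p+\log n)$, and $\ell_2\to\ell_3$ norm $O(n^{1/3}+\sqrt p)$.

**Remark 2.** The published limit theorems for LTS known to us keep $p$ fixed. See Víšek [15, 16], Čížek [4], Zuo [19] and, for a different error model, Berenguer-Rico and Nielsen [2]. The high-dimensional results in [18, 20] bound estimation norms or prediction errors of penalized versions.

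The closest results on contrasts concern $M$-estimators. For smooth scores, Portnoy [10] and Mammen [8] reach $p^{3/2}/n\to0$ up to logarithms, and (4) is of the type used in [8]. For scores with jumps, Welsh [17] and He and Shao [6] require $p^3/n\to0$ up to logarithms. The theory of nonconvex losses in [9] requires smoothness. The LTS score jumps, its criterion is not convex, and its cut-off depends on the data. Theorem 1 nevertheless reaches the exponent $2/3$ of [8, 10].

The proof in [15] linearizes the normal equations. We work instead with the criterion minimized over all directions but one, and split this profile into a local average and a rough remainder. The remainder is controlled by a measure-preserving transformation of the errors, combined with a Fourier inequality. The transformation is suggested by the statistical tilt symmetry of disordered systems [12]. We also use an auxiliary noisy iteration that depends only weakly on each observation. That idea comes from differential privacy; see [5] for its use in decoupling and [1] for noisy Newton iterations.

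We use the coordinates $z_i=(nQ_n)^{-1/2}x_i$ and $\theta=(nQ_n)^{1/2}(\beta-\beta^0)$. Then
$$\sum z_iz_i^T=I_p,\qquad\|z_i\|^2\le\ell,\qquad p\le n\ell,\qquad\sum|z_i^Tb|^3\le Kn^{-1/2}\|b\|^3.\tag{6}$$
By Hölder's inequality, for every index set $J$,
$$\sum_{i\in J}|z_i^Tb|\le C|J|^{2/3}n^{-1/6}\|b\|,\qquad\sum_{i\in J}(z_i^Tb)^2\le C(|J|/n)^{1/3}\|b\|^2.\tag{7}$$

Let $r_i(\theta)=e_i-z_i^T\theta$. Let $H(\theta)$ index the $h$ smallest $|r_i(\theta)|$, with ties broken by index, and put $H^0=\{i:|e_i|\le u\}$. The criterion is $L(\theta)=\sum_{i\in H(\theta)}r_i^2(\theta)$, and $\hat\theta$ denotes a minimizer.

Let $v(\theta)$ and $v^+(\theta)$ be the $h$th and $(h+1)$th smallest absolute residuals. Let $v_i(\theta)$ be the $h$th smallest after observation $i$ is deleted. It equals $v(\theta)$ or $v^+(\theta)$, and it depends only on $e_{-i}=(e_j)_{j\ne i}$. The function
$$\Lambda(\theta,y)=\sum_{i=1}^n\min\{r_i^2(\theta),y\}-(n-h)y\tag{8}$$
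is concave in $y$. Its maximum is $L(\theta)$, attained exactly on $[v(\theta)^2,v^+(\theta)^2]$.

Fix $\eta\in(0,u/8)$ so small that $f$ is Lipschitz and at least $f(u)/2$ on $[u-4\eta,u+4\eta]$, and that for $|d|\le\eta$ and $|v-u|\le\eta$,
$$F(d+v)-F(d-v)-vf(d+v)-vf(d-v)\ge\gamma/2.\tag{9}$$
For such $d$ and $v$ we also have
$$P\big(\big||e_1-d|-v\big|\le y\big)\le Cy\quad\text{for all }y>0.\tag{10}$$

Throughout, $n$ is large and $C,c$ are positive constants depending only on $\alpha,f,K$. The symbols $o(\cdot)$ and $O(\cdot)$ stand for nonrandom bounds, uniform in all indices.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$, again uniformly. Polynomially many such events may be intersected. Their complements may be ignored in expectations of variables bounded by a power of $n$.

Finally, put $R=n^{1/6}\log^{1/2}n$. By (4),
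$$\sqrt\ell\,R\log n\to0,\qquad\ell\log^2n=o(n^{-1/3}).\tag{11}$$

## √n-CONSISTENCY OF THE CONTRASTS

Assumptions $\mathcal A$ and $\mathcal B$ are in force in all the lemmas. We begin with the Euclidean rate.

**Lemma 1.** *Let $1\le x\le n\ell$. With probability at least $1-e^{-x}$, every minimizer satisfies $\|\hat\theta\|\le C\sqrt{p+x}$, and for all $\|\theta\|\le c\sqrt n$,*
$$|v(\theta)-u|+|v^+(\theta)-u|\le Cn^{-1/2}\big(\|\theta\|+\sqrt{p+x}\big).$$

*Proof.* Put $\epsilon_i(\theta,y)=I\{r_i(\theta)\le y\}-F(y+z_i^T\theta)$. Apply Lemma A.1(a) with the weights $n^{-1/2}$, and with the weights $z_i^Tw$ for $w$ in a $\frac12$-net of the unit sphere of size at most $5^p$. With probability at least $1-e^{-x}$, for all $\theta$ and $y$,
$$n^{-1/2}\Big|\sum\epsilon_i(\theta,y)\Big|+\Big\|\sum z_i\epsilon_i(\theta,y)\Big\|\le C\sqrt{p+x}.\tag{12}$$
The same bound holds for left limits in $y$.

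For $|v-u|\le\eta$, (10) and (12) give
$$\#\{i:|r_i(\theta)|\le v\}=nP(|e_1|\le v)+O\big(\sqrt n(\|\theta\|+\sqrt{p+x})\big).$$
The derivative of $P(|e_1|\le v)$ is at least $f(u)$ on this interval. This proves the second claim.

For the first claim, let $\mu_v(d)=E\min\{(e_1-d)^2,v^2\}$. This function is even, and
$$\mu_v'(d)=2\int_0^vy\,[f(d-y)-f(d+y)]\,dy\ge0\qquad(d\ge0).$$
For $|d|\le\eta$ its second derivative is twice the left side of (9). Hence $\mu_v(d)-\mu_v(0)\ge c\min\{d^2,1\}$.

Using $\min\{d^2,1\}\ge d^2-|d|^3$ and (6) for $\|\theta\|\le\sqrt n/(2K)$, and monotonicity along rays for larger $\theta$, we get
$$\sum[\mu_v(z_i^T\theta)-\mu_v(0)]\ge c\min\{\|\theta\|^2,n\}.$$

Let $Z_v(\theta)=\sum[\min\{r_i^2(\theta),v^2\}-\mu_v(z_i^T\theta)]$. We have the identities
$$\min\{r^2,v^2\}=v^2-2\int_{-v}^vyI\{r\le y\}\,dy,$$
$$\psi_v(r)=vI\{r\le v\}+vI\{r<-v\}-\int_{-v}^vI\{r\le y\}\,dy.$$
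By (12), the first bounds $|Z_v|$ by $C\sqrt{n(p+x)}$, and the second bounds the Lipschitz constant of $Z_v$ by $C\sqrt{p+x}$. Take $v=v(0)$ and $m=\min\{\|\hat\theta\|,\sqrt n\}$. By (8),
$$0\ge L(\hat\theta)-L(0)\ge\Lambda(\hat\theta,v^2)-\Lambda(0,v^2)\ge cm^2-Cm\sqrt{p+x}.$$
Since $p+x=o(n)$, the claim follows. □

Taking $x=n\ell$, we can fix $\rho_0=C_0\sqrt{n\ell}$ such that w.o.p.
$$\|\hat\theta\|\le\rho_0/2,\qquad\sup_{\|\theta\|\le2\rho_0}\big(|v(\theta)-u|+|v^+(\theta)-u|\big)\le C\sqrt\ell.\tag{13}$$

We next construct a point that is close to $\hat\theta$ but carries little information about any single error. It serves only in the proof.

Put $\rho_k=2^{-k}\rho_0$, and let $k^*=O(\log n)$ be the first $k$ with $\rho_k\le n^{1/6}$. Let $g_k$ be independent standard normal vectors in $\mathbb R^p$, independent of the errors. Define $\sigma=\sqrt\ell\log^2n$, $\theta_0=0$, and
$$G(\theta)=\sum_{i\in H(\theta)}z_i\psi_{2u}(r_i(\theta)),\qquad\theta_{k+1}=\theta_k+\gamma^{-1}G(\theta_k)+\sigma g_k.$$
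Write $\theta^*=\theta_{k^*}$ and $T=(\theta_1,\dots,\theta_{k^*})$. Let $\mathcal F_i$ be the $\sigma$-field generated by $(T,e_{-i})$, and let $f_i$ be the conditional density of $e_i$ given $\mathcal F_i$.

**Lemma 2.** *With $\delta_n=C\log^{-1/4}n$, w.o.p.*
$$|f_i(y)-f(y)|\le\delta_nf(y)\quad\text{for all }i\text{ and }y.\tag{14}$$
*There is also an event $\mathcal D$ of overwhelming probability with the following property. Let $\varphi_i:\mathbb R\to[0,1]$ be functions that may depend on $T$, and put $m=\sum\int\varphi_if$. Then for $\delta\in[\delta_n,1]$ and $x>0$,*
$$P\Big(\mathcal D\cap\Big\{\Big|\sum\varphi_i(e_i)-m\Big|>3\delta m+\frac{x+2}\delta\Big\}\Big)\le2e^{-x}.\tag{15}$$

*Proof.* Fix $\theta$ and $e_{-i}$. The set $H(\theta)$ consists of $h-1$ fixed indices together with either $i$ or one fixed index $j$. Replacing $e_i$ by $y$ therefore changes $\gamma^{-1}G(\theta_k)$ by a vector $w_k(y)$ that is a combination of $z_i$ and one $z_j$, with bounded coefficients.

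The density of $T$ given the errors is a product of normal densities. By Bayes' formula, $f_i(y)$ is proportional to
$$f(y)\exp\sum_{k<k^*}\Big(\frac{g_k^Tw_k(y)}\sigma-\frac{\|w_k(y)\|^2}{2\sigma^2}\Big).$$
W.o.p. $|z_j^Tg_k|\le\sqrt\ell\log^{3/4}n$ for all $j$ and $k$. The exponent is then $O(\log^{-1/4}n)$ uniformly in $y$, which gives (14).

Let $\pi_i$ be the conditional probability, given $(T,e_1,\dots,e_{i-1})$, that (14) fails for the index $i$. By Markov's inequality, $\mathcal D=\{\max\pi_i\le1/n\}$ holds w.o.p.

Put $m_i=E[\varphi_i(e_i)\mid T,e_1,\dots,e_{i-1}]$. Conditioning first on $\mathcal F_i$ shows that $|\sum m_i-m|\le\delta_nm+1$ on $\mathcal D$. Since $e^y\le1+y+y^2$ for $|y|\le1$, successive conditioning gives
$$E\exp\sum\big[\pm\delta(\varphi_i(e_i)-m_i)-\delta^2m_i\big]\le1.$$
Markov's inequality now yields (15). □

**Lemma 3.** *Let $k\le k^*$ and $n^{1/6}\le\rho\le4\rho_0$. Put*
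$$s=\rho/\sqrt n,\qquad s_j=2^js,\qquad d_i=z_i^T\theta_k,\qquad\xi_i=\big||r_i(\theta_k)|-v_i(\theta_k)\big|.$$
*W.o.p., if $\|\theta_k\|\le2\rho_0$, then for all $\|b\|\le\rho$,*
$$L(\theta_k+b)=L(\theta_k)-2G(\theta_k)^Tb+\gamma\|b\|^2+o(\rho^2),\tag{16}$$
$$\max_i|v_i(\theta_k+b)-v_i(\theta_k)|=o(s),\tag{17}$$
$$|J_j(b)|\le Cns^3/s_j^2\qquad(j\ge2).\tag{18}$$
*Here $J_2(b)=\{i:|d_i|\le\eta,\ \xi_i\le s_2\}$, and $J_j(b)=\{i:|d_i|\le\eta,\ \xi_i\le s_j,\ |z_i^Tb|>s_j/4\}$ for $j\ge3$.*

*Proof.* Write $r_i=r_i(\theta_k)$, $\Delta_i=z_i^Tb$, $N=\{i:|d_i|\le\eta\}$ and $x_n=\log^{3/2}n$. By (6), $|N^c|\le Cn\ell^{3/2}$. By (11), $\ell\log^2n=o(s)$. Also $s=O(\sqrt\ell)$.

*Step 1: counting.* Let $v$ range over the grid $n^{-1}\mathbb Z\cap[u-\eta,u+\eta]$. By (10) and (15) with $\delta=1$, w.o.p.
$$\#\{i\in N:||r_i|-v|\le y\}\le C(ny+x_n)\quad\text{for }y\in\{1/n,\,8s\}.\tag{19}$$
We claim that w.o.p., for all such $v$, all $j\ge0$ and all $\|b\|\le\rho$,
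$$\#\{i\in N:||r_i|-v|\le8s_j,\ |\Delta_i|>s_j\}\le Cns^3/s_j^2.\tag{20}$$

The set is empty unless $s_j\le\rho\sqrt\ell$. In that case Lemma A.1(b) gives at most $\exp(C\rho^2\ell s_j^{-2}\log n)$ points $b'$ of the ball such that each $b$ satisfies $\max_i|z_i^T(b-b')|\le s_j/2$ for one of them. For each $b'$, at most $Cns^3/s_j^3$ indices have $|z_i^Tb'|>s_j/2$, by (6).

Apply (10) and (15) to these indices, with $\delta=1$ and $x=C\rho^2\ell x_n/s_j^2$. This $x$ is at least $Cx_n$ and dominates the logarithm of the number of points $b'$. It is at most $ns^3/s_j^2$, because $\ell x_n=o(s)$. A union bound proves (20).

*Step 2: an exact decomposition.* From now on let $v$ be a grid point within $1/n$ of $v(\theta_k)$. By (13), $|v-u|\le C\sqrt\ell$. Put $H'=\{i:|r_i|\le v\}$. For $|\zeta|\le s$,
$$\Lambda(\theta_k+b,v^2+\zeta)=\sum_{i\in H'}(r_i-\Delta_i)^2+(h-|H'|)(v^2+\zeta)-\sum_{i=1}^n\Phi_\zeta(r_i,\Delta_i),\tag{21}$$
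where
$$\Phi_\zeta(r,x)=\big((r-x)^2-v^2-\zeta\big)_+I\{|r|\le v\}+\big(v^2+\zeta-(r-x)^2\big)_+I\{|r|>v\}.$$

By (19), the sets $H'$ and $H(\theta_k)$ differ in at most $Cn\ell^{3/2}$ indices. Thus $(h-|H'|)\zeta=o(\rho^2)$, and by (7),
$$\Big\|\sum_{i\in H'}z_ir_i-G(\theta_k)\Big\|\le C\sqrt n\,\ell=o(\rho).$$

An index in $H'\triangle H^0$ has $|d_i|>\ell^{1/4}$ or $||e_i|-u|\le2\ell^{1/4}$. W.o.p. there are $o(n)$ such indices. Hence (7) and Lemma A.1(c) give $\sum_{i\in H'}\Delta_i^2=(1-\alpha)\|b\|^2+o(\rho^2)$.

*Step 3: the last sum in (21).* From the definition,
$$0\le\Phi_\zeta(r,x)\le C(|x|+x^2+|\zeta|)\,I\{||r|-v|\le|x|+|\zeta|/v\}.\tag{22}$$
By (7), the indices outside $N$ contribute $o(\rho^2)$.

Fix a power of two $A\ge\max\{1,2/u\}$, and let $\bar\Delta_i$ be $\Delta_i$ clipped to $[-As,As]$. By (6), $\sum\Delta_i^2I\{|\Delta_i|>As\}\le K\rho^2/A$. Together with (20) and (22), this shows that replacing $\Delta_i$ by $\bar\Delta_i$ changes the sum over $N$ by at most
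$$C\rho^2/A+C\sum_{j:\,s_j\ge As}ns^3/s_j\le C\rho^2/A.$$

Now let $|x|\le As$. In the next two displays the constants may depend on $A$. For $r=\pm(v+y)$ with $|y|\le2As$,
$$(r-x)^2-v^2-\zeta=2v\big(y\mp x-\zeta/(2v)\big)+O(s^2).$$
The integral of $\Phi_\zeta(\cdot,x)$ over the window at $\pm v$ is therefore $v(x\pm\zeta/(2v))^2+O(s^3)$. Hence, for $i\in N$,
$$\int\Phi_\zeta(y-d_i,x)f(y)\,dy=f(u)\Big(2ux^2+\frac{\zeta^2}{2u}\Big)+O\big(s^2(|d_i|+\sqrt\ell)\big).$$
The remainders sum to $O(ns^2\sqrt\ell)=o(\rho^2)$.

Apply (15) to $\Phi_\zeta(\,\cdot-d_i,\bar\Delta_i)I\{i\in N\}/(CAs)$, with $\delta=\delta_n$ and $x=Cp\log n+x_n$. Do so for all grid values of $v$ and all $(b,\zeta)$ in an $n^{-2}$-net. The deviations of the unscaled sums are $O(\delta_n\rho^2+sx/\delta_n)=o(\rho^2)$. The summands are Lipschitz in $(b,\zeta)$ with a bounded constant, so the bound extends from the net to all $(b,\zeta)$.

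For each fixed $A$, the total error is thus w.o.p. at most $C\rho^2/A+o(\rho^2)$. Letting $A\to\infty$ sufficiently slowly gives
$$\sum\Phi_\zeta(r_i,\Delta_i)=2uf(u)\|b\|^2+\frac{f(u)}{2u}n\zeta^2+o(\rho^2).$$

*Step 4: conclusion.* With $\Lambda_0$ independent of $b$ and $\zeta$, (21) becomes
$$\Lambda(\theta_k+b,v^2+\zeta)=\Lambda_0-2G(\theta_k)^Tb+\gamma\|b\|^2-\frac{f(u)}{2u}n\zeta^2+o(\rho^2).$$
The left side is concave in $\zeta\in\mathbb R$, and $ns^2=\rho^2$. So all its maximizers are $o(s)$. By (8), this gives (16) and shows that $v(\theta_k+b)$ and $v^+(\theta_k+b)$ both equal $v+o(s)$. Now (17) follows, and (18) follows from (19) and (20). □

**Lemma 4.** *Let $a$ be a nonrandom unit vector. W.o.p. every minimizer satisfies $\|\hat\theta-\theta^*\|\le n^{1/6}$, and*
$$L(\theta^*+b)=L(\theta^*)+\gamma\|b\|^2+o(R^2+\|b\|^2)\qquad(\|b\|\le2\rho_0),\tag{23}$$
$$a^T\theta^*=o(R),\qquad\max_i|z_i^T\theta^*|\le\sqrt\ell\,R.\tag{24}$$

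*Proof.* We show by induction that $\|\hat\theta-\theta_k\|\le\rho_k$. For $k=0$ this follows from (13).

Suppose it holds for some $k<k^*$. Use (16) with $\rho=2\rho_k$, and write its error bound as $\varepsilon_n\rho^2$ with $\varepsilon_n\to0$. The inequalities $L(\hat\theta+w)\ge L(\hat\theta)$ for $\|w\|=\sqrt{\varepsilon_n}\rho$ give
$$\|\gamma(\hat\theta-\theta_k)-G(\theta_k)\|\le\tfrac32\sqrt{\varepsilon_n}\,\rho.$$
W.o.p. $\sigma\|g_k\|\le2\sigma\sqrt{n\ell}=o(n^{1/6})$. Hence $\|\hat\theta-\theta_{k+1}\|=o(\rho_k)$, which completes the induction.

The same argument at $k^*$ with $\rho=2n^{1/6}$ gives $\|G(\theta^*)\|\le Cn^{1/6}$. Applying (16) at the radii $2^jn^{1/6}$, we obtain for $\|b\|\le2\rho_0$
$$L(\theta^*+b)-L(\theta^*)=\gamma\|b\|^2+O(n^{1/6}\|b\|)+o(n^{1/3}+\|b\|^2).$$
This implies (23), and also
$$L(\theta)-L(\hat\theta)\ge\tfrac\gamma4\|\theta-\hat\theta\|^2-Cn^{1/3}\qquad(\|\theta\|\le\rho_0).\tag{25}$$

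To prove (24), let $\mathcal E$ be the set of error vectors for which (13) and (25) hold for all minimizers. It is invariant under $e\mapsto-e$ and has overwhelming probability. So its subset $\mathcal E^-$, on which some minimizer has $a^T\hat\theta\le0$, has probability at least $1/3$. By Lemma A.1(d), w.o.p. $e$ lies in $\mathcal E$ and differs from some $e'\in\mathcal E^-$ in at most $m=\sqrt n\log^{3/5}n$ coordinates.

For each $\theta$, the sets $H(\theta)$ for $e$ and for $e'$ differ in at most $2m$ indices. The gradients $-2\sum_{i\in H(\theta)}z_ir_i(\theta)$ of the two criteria thus differ in at most $3m$ terms. For $\|\theta\|\le\rho_0$ the residuals in these terms are bounded by $2u$. By (7), the difference of the two criteria is Lipschitz on this ball, with constant $Cm^{2/3}n^{-1/6}=Cn^{1/6}\log^{2/5}n$.

Let $\hat\theta'$ be a minimizer for $e'$ with $a^T\hat\theta'\le0$. Then (25) gives
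$$\tfrac\gamma4\|\hat\theta'-\hat\theta\|^2\le Cn^{1/3}+Cn^{1/6}\log^{2/5}n\,\|\hat\theta'-\hat\theta\|.$$
Hence $a^T\hat\theta\le Cn^{1/6}\log^{2/5}n=o(R)$. Apply this to $\pm a$ and to $\pm z_i/\|z_i\|$ for all $z_i\ne0$. □

Lemma 4 locates $a^T\hat\theta$ only to within $o(R)$, whereas we need $O_p(1)$. To close this gap we study the profile of the criterion. Fix the unit vector $a$ and put
$$a_i=z_i^Ta,\qquad S=\sum a_i\psi_u(e_i).$$
Then $\sum a_i^2=1$, $\sum a_iz_i=a$ and $\sum|a_i|^3\le Kn^{-1/2}$.

We truncate the problem so that the profile is regular for all data. Let $\tilde L(\theta)$ be the sum of the $h$ smallest numbers among $\min\{r_i^2(\theta),(u+\eta)^2\}$. Put
$$\Theta=\{\theta:\|\theta\|\le\rho_0,\ \max_i|z_i^T\theta|\le\eta\},$$
$$M(\tau)=\min\{\tilde L(\theta):\theta\in\Theta,\ a^T\theta=\tau\}\qquad(|\tau|\le2R),$$
and let $\theta(\tau)$ be a measurable minimizer. The set $\Theta$ is convex and contains $\pm3Ra$. Hence $M$ is well defined, lies in $[0,Cn]$, and is Lipschitz in $\tau$ with a constant polynomial in $n$.

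We also regard $M(\tau)=M(\tau;U)$ as a function of $U=(F(e_i))_{i\le n}$, which is uniform on the torus $(\mathbb R/\mathbb Z)^n$. For $\theta\in\Theta$, the $i$th truncated square takes the same value for all $|e_i|\ge u+2\eta$, and $f\ge f(u)/2$ for the remaining values of $e_i$. So $M(\tau;\cdot)$ is $C$-Lipschitz on the torus in each coordinate.

Let $\kappa(\tau)=R^{-1}\kappa_0(\tau/R)$, where $\kappa_0$ is a fixed smooth even probability density supported in $(-1,1)$. For $|t|\le R$ put
$$\bar M(t)=\int M(t+\tau)\kappa(\tau)\,d\tau,\qquad W(t)=M(t)-\bar M(t).$$

From now on $d_i,\xi_i,s,s_j,J_j$ refer to Lemma 3 with $k=k^*$ and $\rho=3R$. Put
$$\theta^\circ(\tau)=\theta^*+(\tau-a^T\theta^*)a,\qquad b(\tau)=\theta(\tau)-\theta^*,\qquad\Delta_i(\tau)=z_i^Tb(\tau),$$
$$H^*=H(\theta^*),\qquad J(\tau)=H(\theta(\tau))\triangle H^*,\qquad\omega_i=|d_i|+\sqrt\ell.$$

Let $\Omega^*$ be the event on which (13), (14), the conclusions of Lemma 4, and those of Lemma 3 for this $k$ and $\rho$ all hold. It is determined by $(e,T)$ and has overwhelming probability. We write $E^*Z=E[ZI\{\Omega^*\}]$.

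**Assertion 1.** *On $\Omega^*$ we have $\tilde L=L$ on $\Theta$, and $\Theta$ contains the ball of radius $4R$ about $\theta^*$. Moreover, uniformly in $|\tau|\le2R$,*
$$\|\theta(\tau)-\theta^\circ(\tau)\|=o(R),\qquad\|b(\tau)\|\le3R,\qquad M(\tau)=L(\theta^*)+\gamma\tau^2+o(R^2).\tag{26}$$

*Proof.* The first two statements follow from (11), (13) and (24). For (26), insert (23) into $L(\theta(\tau))\le L(\theta^\circ(\tau))$. Then use $a^T\theta^*=o(R)$ and
$$\|b(\tau)\|^2=(\tau-a^T\theta^*)^2+\|\theta(\tau)-\theta^\circ(\tau)\|^2.\qquad\square$$

The event $\Omega^*$ is contained in the $\mathcal F_i$-measurable event
$$\Omega_i=\{f/2\le f_i\le2f,\ \|\theta^*\|\le\rho_0,\ |d_i|\le\eta,\ |v_i(\theta^*)-u|\le\eta\}.$$
By (10),
$$P(\xi_i\le y\mid\mathcal F_i)\le Cy\quad\text{on }\Omega_i,\text{ for all }y>0.\tag{27}$$
The next lemma uses this to control the observations that enter or leave the retained set.

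**Lemma 5.** *Uniformly in $|\tau|\le2R$,*
$$E^*\sum_{i\in J(\tau)}|a_i|\omega_i\le C\sqrt\ell\,R\log n,\qquad E^*\sum_{i\in J(\tau)}|a_i|\xi_i\le Cn^{-1/2}R^2\log n.$$

*Proof.* If $i\in H(\theta)$ then $|r_i(\theta)|\le v_i(\theta)$, and otherwise $|r_i(\theta)|\ge v_i(\theta)$. By (17), on $\Omega^*$ every $i\in J(\tau)$ therefore satisfies
$$\xi_i\le|\Delta_i(\tau)|+s=o(1).\tag{28}$$
So $J(\tau)$ is covered by the sets $J_j=J_j(b(\tau))$ with $2\le j\le C\log n$.

If $\|\theta^*\|\le\rho_0$, then (6) gives $\sum\omega_i^3\le Cn\ell^{3/2}$, and hence $\sum(|a_i|\omega_i)^{3/2}\le Cn^{1/4}\ell^{3/4}$. The weights $\omega_i$ are functions of $T$. Hölder's inequality, (18) and (27) yield
$$E^*\sum_{i\in J_j}|a_i|\omega_i\le C\big(s_jn^{1/4}\ell^{3/4}\big)^{2/3}\big(ns^3/s_j^2\big)^{1/3}\le C\sqrt\ell\,R,$$
$$E^*\sum_{i\in J_j}|a_i|\xi_i\le Cs_j\big(s_jn^{-1/2}\big)^{1/3}\big(ns^3/s_j^2\big)^{2/3}\le Cn^{-1/2}R^2.$$
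Summing over $j$ completes the proof. □

**Lemma 6.** *On $\Omega^*$ we have $\bar M''(t)=2\gamma+o(1)$ uniformly in $|t|\le R$. Moreover, $\bar M'(0)=-2S+o_p(1)$.*

*Proof.* The first claim follows from (26) and $\int|\kappa''|\le CR^{-2}$.

For the second, put
$$Z=\bar M'(0)+2S=-\int M(\tau)\kappa'(\tau)\,d\tau+2S.$$
This is an odd function of $e$, bounded by a power of $n$. Thus $EZ=0$, and it suffices to show that $\operatorname{var}Z\to0$.

Draw $e_i'$ from $f_i$, conditionally independently of $e_i$ given $\mathcal F_i$. Let $Z^{(i)}$ and $\theta^{(i)}(\tau)$ be computed with $e_i'$ in place of $e_i$. On $\Omega_i$, the bound $f\le2f_i$ gives $\operatorname{var}(Z\mid e_{-i})\le2\operatorname{var}(Z\mid\mathcal F_i)$. By Lemma A.1(e),
$$\operatorname{var}Z\le\sum_iE(Z-Z^{(i)})^2+o(1).\tag{29}$$
The triple $(e_{-i},e_i',T)$ has the same law as $(e_{-i},e_i,T)$. In bounding the $i$th term we may therefore assume that both belong to $\Omega^*$.

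Put $\phi(y,\theta)=\min\{(y-z_i^T\theta)^2,v_i(\theta)^2\}$. The difference $L(\theta)-\phi(e_i,\theta)$ does not depend on $e_i$. So the difference between the two profiles at $\tau$ lies between the values of $\phi(e_i,\theta)-\phi(e_i',\theta)$ at $\theta=\theta(\tau)$ and at $\theta=\theta^{(i)}(\tau)$.

Define
$$\phi^\circ(y,\tau)=\min\{(y-z_i^T\theta^\circ(\tau))^2,v_i(\theta^*)^2\},$$
$$B_i(\tau)=|z_i^T(\theta(\tau)-\theta^\circ(\tau))|+|v_i(\theta(\tau))-v_i(\theta^*)|,$$
and define $B_i^{(i)}(\tau)$ in the same way from $\theta^{(i)}(\tau)$. The difference between the profiles then equals
$$\phi^\circ(e_i,\tau)-\phi^\circ(e_i',\tau)+O\big(B_i(\tau)+B_i^{(i)}(\tau)\big).$$

By (13) and (24), $|z_i^T\theta^\circ(\tau)|+|v_i(\theta^*)-u|\le\varepsilon_n$ for a nonrandom $\varepsilon_n\to0$. Integration by parts gives
$$-\int\phi^\circ(y,\tau)\kappa'(\tau)\,d\tau=-2a_i\int\psi_{v_i(\theta^*)}\big(y-z_i^T\theta^\circ(\tau)\big)\kappa(\tau)\,d\tau.$$
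This differs from $-2a_i\psi_u(y)$ by at most $C|a_i|(\varepsilon_n+I\{||y|-u|\le\varepsilon_n\})$. The main term cancels the change in $2S$.

Since $\int|\kappa'|\le C/R$, the Cauchy–Schwarz inequality and (29) give
$$\operatorname{var}Z\le C\varepsilon_n\sum a_i^2+\frac CR\int E^*\sum_iB_i(\tau)^2\,|\kappa'(\tau)|\,d\tau+o(1).$$
By (17) and (26), $\sum_iB_i(\tau)^2=o(R^2)$ on $\Omega^*$. Hence $\operatorname{var}Z\to0$. □

It remains to show that the rough part $W$ cannot displace the minimum. This is the main step.

**Lemma 7.** *Uniformly in $|t|\le R$, $\;E|W(t)-W(0)|=o(1+|t|)$.*

*Proof.* Define a flow on the torus by
$$U_i^y=U_i-yf(u)a_i\pmod1.$$
It preserves the distribution of the errors. It moves $e_i$ with velocity $-a_if(u)/f(e_i)$. At the trimming points $\pm u$ this is $-a_i$, the velocity of the residual when $\theta$ moves in the direction $a$. We use the decomposition
$$W(t;U)-W(0;U)=[W(t;U)-W(0;U^t)]+[W(0;U^t)-W(0;U)].\tag{30}$$

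*The first bracket.* Let $D(\tau)$ be the derivative of $y\mapsto M(\tau-y;U^y)$ at $y=0$. By the Lipschitz properties of $M$, it exists for almost all $(\tau,U)$ and is bounded by a power of $n$. Integrating the derivative of $y\mapsto W(t-y;U^y)$ and using invariance of the distribution, we get
$$E|W(t;U)-W(0;U^t)|\le|t|\operatorname*{ess\,sup}_{|t'|\le R}E\Big|\int[D(t')-D(t'+\tau)]\kappa(\tau)\,d\tau\Big|.\tag{31}$$

On $\Omega^*$ the point $\theta(\tau)$ is interior to $\Theta$. So for small $|y|$,
$$M(\tau-y;U^y)\le\sum_{i\in H(\theta(\tau))}\big(F^{-1}(U_i^y)-z_i^T\theta(\tau)+ya_i\big)^2,$$
with equality at $y=0$. The derivatives of the two sides at $0$ agree whenever both exist. Almost surely $f$ is continuous at every $e_i$. Hence, with $\chi_i=1-f(u)/f(e_i)$,
$$\tfrac12D(\tau)=\sum_{i\in H(\theta(\tau))}a_i\chi_ir_i(\theta(\tau)).$$

We first replace the summation set by $H^*$. For $i\in J(\tau)$, (13), (24) and (28) give $||e_i|-u|\le C(\omega_i+\xi_i)=o(1)$. The Lipschitz property of $f$ then gives $|\chi_i|\le C(\omega_i+\xi_i)$, and the residual is bounded. In the same way $|\chi_i|\le C\omega_i$ for $i\in H^*\triangle H^0$. Consequently
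$$\tfrac12D(\tau)=\sum_{i\in H^*}a_i\chi_ir_i(\theta^*)-\Big(\sum_{i\in H^0}a_i\chi_iz_i\Big)^Tb(\tau)+\mathrm{Rem}(\tau),$$
where
$$|\mathrm{Rem}(\tau)|\le C\sum_{i\in J(\tau)}|a_i|(\omega_i+\xi_i)+C\sum_{i=1}^n|a_i|\omega_i|\Delta_i(\tau)|.$$
By Hölder's inequality and (6), the last sum is at most $Cn^{-1/6}\cdot n^{1/3}\sqrt\ell\cdot n^{-1/6}R=C\sqrt\ell R$. Lemma 5 and (11) now give $E^*|\mathrm{Rem}(\tau)|=o(1)$.

The variables $\chi_iI\{i\in H^0\}$ are independent, lie in $[0,1]$, and have mean $1-\alpha-2uf(u)=\gamma$. Therefore
$$E\Big\|\sum_{i\in H^0}a_i\chi_iz_i-\gamma a\Big\|^2\le\sum a_i^2\|z_i\|^2\le\ell.$$
Recall that $\|b(\tau)\|\le3R$ and $a^Tb(\tau)=\tau-a^T\theta^*$. It follows that there is a variable $D_0$, not depending on $\tau$, such that
$$E^*|D(\tau)-D_0+2\gamma\tau|=o(1)$$
uniformly for almost all $\tau$. Since $\kappa$ is even, the affine part contributes nothing to (31). So the first bracket in (30) has mean absolute value $o(1)|t|$.

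*The second bracket.* We apply Assertion A.1 to $W(0;\cdot)$. Write $\partial_i=\partial/\partial U_i$. The envelope argument used above shows that, almost surely on $\Omega^*$,
$$\partial_iM(\tau)=2r_i(\theta(\tau))\,I\{i\in H(\theta(\tau))\}/f(e_i).$$
Hence on $\Omega^*$
$$|\partial_iM(0)-\partial_iM(\tau)|\le C\sum_{\tau'\in\{0,\tau\}}\big(|\Delta_i(\tau')|+I\{i\in J(\tau')\}\big),$$
while the left side is always at most $C$.

Let $\Gamma\subset\Omega_i$ be an event and let $\pi=P(\Gamma\mid\mathcal F_i)$. By (27), the part of $\Gamma$ on which $\xi_i\le\pi/(2C)$ has conditional probability at most $\pi/2$. Thus
$$P(\Gamma\mid\mathcal F_i)^2\le4C\,E[\xi_iI\{\Gamma\}\mid\mathcal F_i].\tag{32}$$

Let $V_i=E[\,|\partial_iW(0)|\mid e_{-i}]$. By Jensen's inequality,
$$EV_i^2\le\int E\big(E[\,|\partial_iM(0)-\partial_iM(\tau)|\mid\mathcal F_i]^2\big)\kappa(\tau)\,d\tau.$$
Use (32) with $\Gamma=\Omega^*\cap\{i\in J(\tau')\}$, and then (6) and Lemma 5. This gives
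$$\sum_i|a_i|EV_i^2\le C\sup_{|\tau|\le R}E^*\Big[\sum_i|a_i|\Delta_i(\tau)^2+\sum_{i\in J(\tau)}|a_i|\xi_i\Big]+O(n^{-1})\le Cn^{-1/2}R^2\log n.$$
Since $\sum|a_i|\le\sqrt n$, Assertion A.1 yields
$$E[W(0;U^t)-W(0;U)]^2\le C|t|\,n^{-1/6}\log^3n.$$
Together with the bound for the first bracket, this proves the lemma. □

**Theorem 1.** *Let $\alpha\in(0,1)$ and let Assumptions $\mathcal A$ and $\mathcal B$ hold. For every nonrandom sequence $\lambda=\lambda_n\in\mathbb R^p\setminus\{0\}$,*
$$\frac{\sqrt n\,\lambda^T(\hat\beta-\beta^0)}{(\lambda^TQ_n^{-1}\lambda)^{1/2}}=\frac1{\gamma\sqrt n}\sum_{i=1}^n\frac{\lambda^TQ_n^{-1}x_i}{(\lambda^TQ_n^{-1}\lambda)^{1/2}}\,e_iI\{|e_i|\le u\}+o_p(1).\tag{33}$$
*In particular, the left side is $O_p(1)$ and converges in distribution to $N\big(0,\gamma^{-2}\int_{-u}^uy^2f(y)\,dy\big)$. Moreover, $\|Q_n^{1/2}(\hat\beta-\beta^0)\|=O_p(\sqrt{p/n})$.*

*Proof.* The last statement follows from Lemma 1. Take $a=Q_n^{-1/2}\lambda/\|Q_n^{-1/2}\lambda\|$. The left side of (33) is then $\hat t=a^T\hat\theta$, and the leading term on the right is $t^0=S/\gamma=O_p(1)$.

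Fix a small $\varepsilon>0$ and let
$$\mathcal T=\{\pm((1+\varepsilon)^j-1):j\ge0\}\cap[-R,R].$$
Every $t\in[-R,R]$ is within $\varepsilon(1+|t|)$ of $\mathcal T$, and $\sum_{t\in\mathcal T}(1+|t|)^{-1}\le C/\varepsilon$. By Lemma 7 and Markov's inequality, with probability tending to one,
$$|W(t)-W(0)|\le\varepsilon^2(1+|t|)^2\quad\text{for all }t\in\mathcal T.$$
Combining this with Lemma 6, with probability tending to one,
$$|M(t)-M(0)+2St-\gamma t^2|\le2\varepsilon^2(1+|t|)^2\quad\text{for all }t\in\mathcal T.\tag{34}$$

Work on the event where (34), $\Omega^*$ and $|t^0|\le R$ all hold. By Lemma 4, $\hat t=o(R)$. The point $\hat\theta$ is a least squares solution for the observations in $H(\hat\theta)$. Hence, by Assertion 1, for all $t,t'\in[-R,R]$,
$$M(t)\le L(\hat\theta+(t-\hat t)a)\le L(\hat\theta)+(t-\hat t)^2\le M(t')+(t-\hat t)^2.$$

Let $t$ and $t'$ be the points of $\mathcal T$ nearest to $\hat t$ and $t^0$ respectively. Inserting (34) gives
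$$\gamma(t-t^0)^2\le\gamma(t'-t^0)^2+C\varepsilon^2(1+|\hat t|+|t^0|)^2.$$
Thus $|\hat t-t^0|\le C\varepsilon(1+|\hat t|+|t^0|)$. For small $\varepsilon$ this implies $|\hat t-t^0|\le C\varepsilon(1+|t^0|)$. Since $\varepsilon$ is arbitrary, (33) follows.

Finally, $\sum a_i^2=1$ and $\max|a_i|\le\sqrt\ell\to0$, so Lindeberg's theorem applies to $S$. □

**Corollary 1.** *Let Assumptions $\mathcal A$ hold. Let the nonrandom design satisfy (5), and let the smallest eigenvalue of $Q_n$ be bounded away from zero. Then, with no further condition on $p$,*
$$\sqrt n\,\lambda_n^T(\hat\beta-\beta^0)=O_p(1)\quad\text{for all nonrandom unit vectors }\lambda_n.$$
*The same holds if the criterion is minimized over a set containing a ball of fixed positive radius about $\beta^0$.*

*Proof.* By Remark 1, Theorem 1 applies. By Lemma 1, all unrestricted minimizers lie in the given ball with probability tending to one. On that event the restricted and unrestricted minimizers coincide. □

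**Remark 3.** For fixed $p$, either set of hypotheses of Theorem 1 in [15] implies $\mathcal A$ and (5) with $q=4$. Corollary 1 therefore contains that theorem. It does not require the fourth moment of the errors, the second derivative of $f$, the convergence of $Q_n$, Assumptions C of [15], or $\alpha<\frac12$.

**Remark 4.** Theorem 1 concerns exact minimizers and makes no claim about other solutions of the normal equations. Up to a logarithmic factor, it covers every dimension in which (3) can hold. We do not claim that $n^{2/3}$ is the limit under other conditions on the design.

## APPENDIX

**Lemma A.1.** *Let $e_1,\dots,e_n$ be i.i.d. with distribution function $F$, and let (6) hold.*

*(a) If $w_i$ are nonrandom and $\sum w_i^2\le1$, then with probability at least $1-e^{-x}$,*
$$\sup_{\theta,y}\Big|\sum w_i\big(I\{e_i\le y+z_i^T\theta\}-F(y+z_i^T\theta)\big)\Big|\le C\sqrt p+\sqrt x.$$

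*(b) For $y>0$, the ball $\{\|b\|\le\rho\}$ contains a $y$-net for the norm $\max_i|z_i^Tb|$ with at most $\exp(C\rho^2\ell y^{-2}\log n)$ points.*

*(c) If $\epsilon_i$ are independent and centred with $|\epsilon_i|\le1$, then for $0<\delta\le1$,*
$$P\Big(\Big\|\sum\epsilon_iz_iz_i^T\Big\|>\delta\Big)\le2p\,e^{-c\delta^2/\ell}.$$

*(d) If $P(e\in\mathcal E)\ge1/3$ and $m\ge C\sqrt n$, the Hamming distance from $e$ to $\mathcal E$ exceeds $m$ with probability at most $e^{-cm^2/n}$.*

*(e) For a square integrable function $Z$ of $e$, $\;\operatorname{var}Z\le\sum_iE\operatorname{var}(Z\mid e_{-i})$.*

These results are standard. In (a), the half-spaces form a Vapnik–Chervonenkis class of dimension $O(p)$. Symmetrization and Dudley's inequality bound the expected supremum by $C\sqrt p$, using the uniform entropy bound [14, Theorem 2.6.4] for the measure with weights $w_i^2$. The bounded differences inequality [3, Theorem 6.2] then gives the tail in (a), and it also gives (d).

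Part (b) is the dual Sudakov inequality [7, Section 3.3], together with $E\max_i|z_i^Tg|\le\sqrt{2\ell\log(2n)}$ for standard normal $g$. Part (c) is the matrix Bernstein inequality [13, Theorem 1.4]. Part (e) is the Efron–Stein inequality [3, Theorem 3.1].

**Assertion A.1.** *Let $n\ge2$, let $U$ be uniform on $(\mathbb R/\mathbb Z)^n$, and let $\Psi$ be Lipschitz with constant $C_1$ in each coordinate. Put $V_i=\int_0^1|\partial_i\Psi(U)|\,dU_i$. Then for every $y\in\mathbb R^n$, with an absolute constant $C$,*
$$E[\Psi(U+y)-\Psi(U)]^2\le C\sum_{i=1}^n|y_i|\Big(EV_i^2\,\log n+\frac{C_1^2}n\Big).$$

*Proof.* For real $x$ we have $|e^{\mathrm ix}-1|^2\le2|x|$. By Parseval's identity, the left side is therefore at most
$$4\pi\sum_{k\in\mathbb Z^n}|k^Ty|\,|\hat\Psi(k)|^2\le4\pi\sum_i|y_i|\sum_k|k_i|\,|\hat\Psi(k)|^2.$$
The inner sum on the right equals $E\sum_m|m||c_m|^2$, where $c_m$ are the Fourier coefficients of $\Psi$ in $U_i$ with the other coordinates fixed.

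Integration by parts gives $|c_m|\le V_i/(2\pi|m|)$ for $m\ne0$. Parseval's identity for $\partial_i\Psi$ gives $\sum m^2|c_m|^2\le C_1^2$. Use the first bound for $|m|\le n$ and the second for $|m|>n$. □
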